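# A Cube-Root Rule for Cross-Epoch Rollout Allocation under Arbitrary Policy Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** In RL post-training, the value of sampling a prompt is unknown, is observed only through rollouts, and moves with every policy update. We give a scheduler that needs no model of this drift. In its simplest form, it admits a prompt with probability proportional to the inverse cube root of the time since the prompt last produced a mixed-reward group. We measure its risk by rollout cost plus gradient variance at a given price. For bounded gradients and arbitrary adaptive drift, the risk is within a factor arbitrarily close to one of the best piecewise-constant allocation in hindsight, plus $O(\ell^{2/3})$ for each piece of length $\ell$. For pairs of binary-reward rollouts, we prove a matching lower bound around every instance. A scheduler that is told each prompt's whole informativeness sequence, except its pace, gains only a constant factor and an additive term sublinear in the horizon. Finally, for smooth policies with bounded scores, the rule reaches an $\varepsilon$-stationary policy on $M$ prompts with $O(\sigma^2\varepsilon^{-4}+\sqrt M\varepsilon^{-5/2})$ expected rollouts, where $\sigma$ is the average reward standard deviation along the run. With bounded second derivatives, this becomes $O(\sigma^2\varepsilon^{-3}+\sqrt M\varepsilon^{-2})$.

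## 1. Introduction

Group-based methods such as GRPO (Shao et al., 2024) learn by comparing responses to the same prompt. A group whose responses are all correct or all wrong costs rollouts and yields no gradient. The useful prompts may be a small part of the dataset, and this part changes during training. Hard prompts come within reach, and solved prompts may be forgotten.

Zong, Wang and Jiang (2026) proposed to manage rollouts across epochs. Their scheduler, CERO, combines a posterior for each prompt with a shared budget price. Their regret bound concerns a surrogate utility with fixed prompt scores, and they leave open the nonstationarity caused by policy updates and posterior refreshes. A later analysis (Zong et al., 2026) allows drifting scores, but its bound contains the estimation error as an uncontrolled term and grows linearly with the total drift. The basic question therefore remains: how well can rollouts be allocated when prompt values must be learned while training changes them?

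We study this question for the variance of the policy gradient, the quantity through which an unbiased allocation enters convergence bounds. We identify a functional $\Phi$ of a prompt's informativeness sequence that measures how expensive the sequence is to follow. It is defined for every sequence, with no smoothness condition or variation budget.

The scheduler that attains $\Phi$ stores one number per prompt. This number grows each epoch and shrinks when the prompt produces a signal. No window length or forgetting rate has to be matched to the drift, and the expected policy gradient is preserved.

We prove three main results.

1. **A guarantee under arbitrary drift (Theorem 1).** For bounded group gradients, the scheduler competes with all piecewise-constant allocations at once, up to an overhead for each piece. The drift may depend on the scheduler's own samples, and the pieces may be chosen after the run.
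2. **Optimality around every instance (Theorem 2).** For binary-reward pairs, $\Phi$ also bounds from below the risk of any scheduler that knows all informativeness sequences up to their pace. The bounds match up to universal constants and an additive term sublinear in the horizon. Cross-epoch memory is needed: without it, even a stationary instance can force the risk of uniform allocation, up to a constant (Proposition 1).
3. **A guarantee for the trained policy (Theorem 3).** For nonconcave smooth objectives with bounded scores, the leading term of the rollout bound contains the squared mean of the reward standard deviations. The bound for uniform allocation contains the mean of their squares. When a fraction $\alpha$ of prompts is informative, these are of order $\alpha^2$ and $\alpha$.

### 1.1. Related Works

**RL Rollout Optimization.** DAPO (Yu et al., 2025) filters uninformative groups, and Knapsack RL (Li et al., 2025) redistributes a batch budget. Gradient variance is the allocation objective of Nguyen et al. (2026), Fang et al. (2026) and Panaganti et al. (2026), and we adopt it from this line of work. The closest heuristic is GRESO (Zheng et al., 2025), which skips a prompt more often after a streak of zero-variance groups. Our rule uses a polynomial decay and corrects the resulting bias. Rajaraman et al. (2026) and Mousavi-Hosseini and Erdogdu (2026) prove gains from adaptive sampling under realizability and coverage assumptions. We need neither assumption, and obtain stationarity where they obtain accuracy.

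**Online Resource Allocation and Adaptive Sampling.** Sampling in proportion to standard deviations goes back to Neyman (1934). Carpentier et al. (2015), Borsos et al. (2018) and Dai et al. (2023) learn such allocations against a fixed benchmark. Their bounds have leading constant exactly one, and we do not improve them for that benchmark. El Hanchi and Stephens (2020) obtain dynamic regret under decreasing step sizes. Zhao et al. (2021) use mirror descent to obtain bounds in terms of the comparator's total variation. Competing with all partitions at once was studied by Pasteris et al. (2024) under full information. Here feedback must be bought, the partition is chosen in hindsight against adaptive drift, and the lower bound holds around each individual sequence. Our use of a budget price follows the dual approach to online allocation (Balseiro et al., 2020).

**Policy Optimization.** The standard sample complexities for stationarity are $\varepsilon^{-4}$ and, with variance reduction, $\varepsilon^{-3}$ (Shen et al., 2019). Paczolay et al. (2026) give black-box lower bounds for both exponents. Our optimizers are normalized momentum (Cutkosky and Mehta, 2020) and a version of its Hessian-corrected form (Fatkhullin et al., 2023). Our contribution to these bounds is the dependence on unknown, moving pass rates.

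## 2. Problem Formulation

There are $M$ prompts and $K$ epochs. Let $\mathcal F_{k-1}$ be the history before epoch $k$. A rollout group for prompt $i$ in epoch $k$ yields a gradient statistic $g_{i,k}$ and an observed signal $X_{i,k}$ with
$$\|g_{i,k}\|^2\le X_{i,k}\le 1 .$$
Their conditional law may depend on $\mathcal F_{k-1}$ in any way. Define
$$\nabla_{i,k}=\mathbb E[g_{i,k}\mid\mathcal F_{k-1}],\qquad q_{i,k}=\mathbb E[X_{i,k}\mid\mathcal F_{k-1}].$$
We call $q_{i,k}$ the *informativeness* of the prompt. The scheduler does not know it.

An *admission rule* chooses an $\mathcal F_{k-1}$-measurable probability $a_{i,k}\in(0,1]$, draws $I_{i,k}\sim\mathrm{Bernoulli}(a_{i,k})$, and generates one group if $I_{i,k}=1$. Given the history, all admissions and groups in an epoch are independent. The weighted gradient $I_{i,k}g_{i,k}/a_{i,k}$ has conditional mean $\nabla_{i,k}$.

Write $Y_{i,k}=I_{i,k}X_{i,k}$ and
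$$C=\sum_{i,k}a_{i,k},\qquad V=\sum_{i,k}\frac{Y_{i,k}}{a_{i,k}^2}.$$
Then $\mathbb EC$ is the expected number of groups. The total conditional variance of the weighted gradients has expectation at most $\mathbb EV=\mathbb E\sum_{i,k}q_{i,k}/a_{i,k}$.

### 2.1. Problem Reformulation

We attach a price $\mu\ge1$ to the rollout budget. For any scheduler that outputs an estimate $\widehat G$ of the accumulated gradient, define the *risk*
$$R_\mu=\mathbb E[\text{number of groups}]+\frac1\mu\,\mathbb E\Big\|\widehat G-\sum_{i,k}\nabla_{i,k}\Big\|^2 .$$
An admission rule outputs the sum of its weighted gradients. Their errors are orthogonal, so the squared error above is their total variance and
$$R_\mu\le \mathbb EC+\frac{\mathbb EV}{\mu}=\mathbb E\sum_{i,k}\Big(a_{i,k}+\frac{q_{i,k}}{\mu a_{i,k}}\Big).\tag{1}$$

A clairvoyant minimizes the right side with the Neyman allocation $a_{i,k}=\sqrt{q_{i,k}/\mu}$, which is feasible because $\mu\ge1$. Its value is $2MK\sigma/\sqrt\mu$, where
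$$\sigma=\frac1{MK}\,\mathbb E\sum_{i,k}\sqrt{q_{i,k}} .$$
Section 5 shows how to set $\mu$ from a total budget.

## 3. Informativeness and Benchmark Design

Our main example is a *pair* of responses $y,y'\sim\pi_w(\cdot\mid x_i)$ with binary rewards $r,r'$ and pass rate $p$. Put
$$g=\tfrac12(r-r')\big(\nabla\log\pi_w(y\mid x_i)-\nabla\log\pi_w(y'\mid x_i)\big),\qquad X=\mathbf 1\{r\ne r'\}.\tag{2}$$
If the scores have norm at most one, then $\|g\|\le X$. Also $\mathbb Eg=\nabla p$ and $q=2p(1-p)$, so $q$ is twice the Bernoulli variance that CERO estimates. For other group sizes, rewards or advantage formulas, one may rescale a bounded $g$ and take $X=\|g\|^2$.

For a sequence $q=(q_1,\dots,q_K)$ and an interval $J$, write $q(J)=\sum_{k\in J}q_k$. Define
$$\Phi_\kappa(q)=\min_{\mathcal P}\sum_{J\in\mathcal P}\left[\sqrt{\frac{|J|\,q(J)}{\mu}}+\kappa\,\frac{|J|^{2/3}}{\mu^{1/3}}\right],\qquad \Phi=\Phi_1,$$
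where $\mathcal P$ ranges over partitions of the epochs into intervals. Twice the first term is the value of the objective in (1) for the best constant probability on $J$. The second term is the cost of learning that probability.

### 3.1. Theoretical Motivation

The following calculation explains the exponents and is not used in the proofs. A probability $a$ is optimal when $q=\mu a^2$. In that case a mixed pair appears about every $1/(aq)=1/(\mu a^3)$ epochs. A silence of $s$ epochs therefore suggests $a=(\mu s)^{-1/3}$. Following this suggestion for $\ell$ silent epochs costs about $\ell^{2/3}\mu^{-1/3}$ groups.

## 4. Online Rollout Allocation Algorithm

> **Algorithm 1: The cube-root rule**
>
> **Input:** price $\mu\ge1$ and step size $\gamma\in(0,1]$. Set $s_{i,1}=1$ for every prompt.
>
> For each epoch $k$ and each prompt $i$:
> 1. Admit the prompt with probability $a_{i,k}=(\mu s_{i,k})^{-1/3}$.
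> 2. If it is admitted, generate a group, pass $g_{i,k}/a_{i,k}$ to the optimizer, and set $Y_{i,k}=X_{i,k}$. Otherwise set $Y_{i,k}=0$.
> 3. Update $s_{i,k+1}=(1-\gamma Y_{i,k})\,s_{i,k}+\gamma$.

**Prompt-level feedback.** The update preserves $s_{i,k}\ge1$, so the probabilities are valid. For pairs and $\gamma=1$, the state is the number of epochs since the last observed mixed pair. In general, the expected increment is $\gamma(1-q/(\mu a^2))$, which is $\gamma$ times the derivative in $a$ of the summand in (1). The update is thus a stochastic mirror step. It has the additive-increase, multiplicative-decrease form familiar from congestion control (Chiu and Jain, 1989).

**Cross-epoch budget control.** A long-silent prompt receives a large weight when it produces a signal. Theorem 1(i) shows that the resulting variance is covered by the spending on that prompt so far. Unexpected drift can therefore increase variance only along with spending.

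### 4.1. Theoretical Guarantee

**Theorem 1 (arbitrary drift).** *In the model of Section 2, Algorithm 1 satisfies:*

*(i) $V\le\mu C$ on every sample path.*

*(ii) With $\kappa=12\gamma^{-4/3}$ and $q_i=(q_{i,1},\dots,q_{i,K})$,*
$$\mathbb EC\le(1+3\gamma)\sum_{i=1}^M\mathbb E\,\Phi_\kappa(q_i).$$

*Consequently $R_\mu\le2(1+3\gamma)\sum_i\mathbb E\,\Phi_\kappa(q_i)$.*

The minimum over partitions is inside the expectation and is taken separately for each prompt. The parameter $\gamma$ trades the leading constant against the overhead. Bounds for particular kinds of drift follow by choosing a partition, with no change to the algorithm.

**Corollary 1 (gradual drift).** *Let $\delta=\frac1{MK}\mathbb E\sum_{i}\sum_{k<K}|\sqrt{q_{i,k+1}}-\sqrt{q_{i,k}}|$. For a constant $c_\gamma$ depending only on $\gamma$,*
$$R_\mu\le\frac{2MK}{\sqrt\mu}\Big[(1+3\gamma)\sigma+c_\gamma(\delta\sqrt\mu)^{1/4}+c_\gamma(\sqrt\mu/K)^{1/3}\Big].$$
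*For pairs, $\delta^2$ is at most twice the expected KL divergence between successive policies, averaged over prompts and epochs.*

Small policy steps and long runs thus bring the risk close to the clairvoyant value. Appendix B shows that the exponent $1/4$ cannot be improved, even with a larger constant in front of $\sigma$.

We next compare with a scheduler designed for the instance. A *pair environment* fixes pass rates $p_{i,k}$ and laws of gradient statistics satisfying $\|g\|\le X=\mathbf 1\{r\ne r'\}$.

Fix sequences $q_1,\dots,q_M\in[0,1/2]^K$. Let $\mathcal E(q)$ contain the pair environments on $2K$ epochs in which the informativeness of each prompt $i$ runs through $q_i$ in order, holds each entry for one or two epochs, and is zero afterward. Different prompts may have different paces. Define
$$\mathsf{OPT}(q)=\inf_{\text{schedulers}}\ \sup_{\mathcal E(q)}R_\mu .$$
These schedulers know $q$. In each epoch they may draw any number of pairs sequentially, observing rewards and gradient statistics. They may output any estimator, including a biased one. Let $\mathsf{ALG}(q)$ be the same supremum for Algorithm 1 with $\gamma=1$.

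**Theorem 2 (main result).** *For all $M,K$, all $\mu\ge1$ and all such sequences $q$,*
$$\frac1{192}\sum_i\Phi(q_i)-\frac{MK^{2/3}}{64\,\mu^{1/3}}\ \le\ \mathsf{OPT}(q)\ \le\ \mathsf{ALG}(q)\ \le\ 288\sum_i\Phi(q_i).$$
*In particular, $\mathsf{ALG}(q)=O\big(\mathsf{OPT}(q)+MK^{2/3}\mu^{-1/3}\big)$ with a universal constant.*

The sequences may contain jumps, oscillations and bursts at many scales. Theorem 2 limits what any forecast of prompt difficulty can gain, as long as each prompt's pace remains uncertain within a factor of two.

To isolate the value of memory, call a scheduler *within-epoch* if it sees the prompts under a fresh, hidden, uniformly random relabeling in every epoch. It keeps all the other abilities above.

**Proposition 1 (memory is necessary).** *Suppose that $\alpha M$ fixed prompts have pass rate $1/2$ and the others have pass rate $0$ for all $K$ epochs. Assume $\alpha MK\ge2\sqrt{\mu/\alpha}$. Every within-epoch scheduler has*
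$$R_\mu\ge \frac{MK}{32}\sqrt{\alpha/\mu}$$
*in some pair environment with these pass rates.*

By (1), uniform admission already attains this order. Algorithm 1 with $\gamma=1$ has risk $O(\alpha MK/\sqrt\mu+MK^{2/3}\mu^{-1/3})$. Over long runs, this is smaller by a factor of order $1/\sqrt\alpha$.

## 5. Rollout Complexity of Training

### 5.1. Training Setup

Let $\pi_w$ be a positive, continuously differentiable policy on finite response sets, with $w\in\mathbb R^d$ and $\|\nabla\log\pi_w\|\le1$. Rewards are binary. The objective is the accuracy $F(w)=\frac1M\sum_ip_i(w)$. For $L\ge1$ and a target $\varepsilon\in(0,1]$, we consider two cases.

- **(a)** $\nabla F$ is $L$-Lipschitz. Set $\rho=L/\varepsilon$.
- **(b)** The policy is twice continuously differentiable and $\|\nabla^2\pi_w(y\mid x)\|_{\rm op}\le L\,\pi_w(y\mid x)$. This implies the smoothness in (a). Set $\rho=L$.

Given a budget of $B$ pairs, put $\Theta=\sqrt{\rho B/\varepsilon^3}$. Choose an integer $K\ge\max\{L/\varepsilon^2,\Theta/M\}$ and set
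$$\mu=(MK/\Theta)^2,\qquad \eta=\frac1{\varepsilon K},\qquad\beta=\rho\eta .$$
Then $\mu\ge1$, $\eta\le\varepsilon/L$ and $\beta\le1$. None of these choices uses the pass rates.

Run Algorithm 1 with $\gamma=1$. Starting from $m_0=0$ and $w_0=w_1$, update
$$m_k=(1-\beta)m_{k-1}+\frac1M\sum_i\frac{I_{i,k}\zeta_{i,k}}{a_{i,k}},\qquad w_{k+1}=w_k+\eta\frac{m_k}{\|m_k\|},$$
with no move when $m_k=0$.

In case (a), each pair is drawn at $w_k$ and $\zeta=\beta g$, with $g$ from (2).

In case (b), let $d_k=w_k-w_{k-1}$. Each pair is drawn at $w_{k-1}+ud_k$ for its own uniform $u\in[0,1]$. With all derivatives taken at that point, set
$$\zeta=\beta g+(1-\beta+\beta u)\widehat Hd_k,\qquad \widehat H=\tfrac12(r-r')\Big(\frac{\nabla^2\pi(y)}{\pi(y)}-\frac{\nabla^2\pi(y')}{\pi(y')}\Big).$$

### 5.2. Main Results and Analysis

**Theorem 3 (training guarantee).** *For the run above, let*
$$\sigma=\frac1{MK}\,\mathbb E\sum_{i,k}\sqrt{2p_i(w_k)(1-p_i(w_k))}.$$
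*There is a universal constant $c$ with the following property. Suppose*
$$B\ge c\left(\frac{L\sigma^2}{\varepsilon^4}+\frac{\sqrt{LM}}{\varepsilon^{5/2}}\right)\ \text{in case (a)},\qquad B\ge c\left(\frac{L\sigma^2}{\varepsilon^3}+\frac{\sqrt{LM}}{\varepsilon^{2}}\right)\ \text{in case (b)}.$$
*Then the expected number of pairs is at most $B/4$, and an iterate $\widehat w$ chosen uniformly from $w_1,\dots,w_K$ satisfies $\mathbb E\|\nabla F(\widehat w)\|\le8\varepsilon$.*

By Markov's inequality, with probability at least $1/2$ the run both stays within the hard budget $B$ and returns a $32\varepsilon$-stationary policy.

The theorem has no separate drift assumption, since the optimizer's own step lengths control the drift. With one common admission probability, the same argument gives the average of $q_{i,k}$ in place of $\sigma^2$, and no second term. That average can be of order $\sigma$. In case (b), the second term has the order $\sqrt M\varepsilon^{-2}$ known from finite-sum optimization with exact component gradients (Fang et al., 2018).

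## 6. Conclusion

The functional $\Phi$ describes the cost of following a drifting prompt, and one counter per prompt attains it without knowing the drift. For binary-reward pairs, advance knowledge of the informativeness sequences up to pace improves the risk by only a constant factor and a sublinear term. For smooth policies with bounded scores, the same rule gives rollout bounds for training itself.

**Limitations.** We report no experiments, and the constants are not optimized. Theorem 1 compares allocations on the realized informativeness path. It does not compare with the different policies that another curriculum would produce. Theorem 2 concerns gradient estimation from rewards and group gradients, so it does not show that Theorem 3 is optimal among all optimizers. Theorem 3 gives stationarity, not global optimality. Finally, we count all groups as equally expensive, and Algorithm 1 admits at most one group per prompt per epoch.

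## References

- Balseiro, S., Lu, H., Mirrokni, V. (2020). Dual mirror descent for online allocation problems. *ICML*.
- Borsos, Z., Krause, A., Levy, K. Y. (2018). Online variance reduction for stochastic optimization. *COLT*.
- Carpentier, A., Munos, R., Antos, A. (2015). Adaptive strategy for stratified Monte Carlo sampling. *JMLR*.
- Chiu, D.-M., Jain, R. (1989). Analysis of the increase and decrease algorithms for congestion avoidance in computer networks. *Computer Networks and ISDN Systems*.
- Cutkosky, A., Mehta, H. (2020). Momentum improves normalized SGD. *ICML*.
- Dai, J., Gradu, P., Harshaw, C. (2023). Clip-OGD: An experimental design for adaptive Neyman allocation in sequential experiments. *NeurIPS*.
- El Hanchi, A., Stephens, D. (2020). Adaptive importance sampling for finite-sum optimization and sampling with decreasing step-sizes. *NeurIPS*.
- Fang, C., Li, C. J., Lin, Z., Zhang, T. (2018). SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*.
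- Fang, Y., et al. (2026). How to allocate, how to learn? arXiv:2602.19208.
- Fatkhullin, I., Barakat, A., Kireeva, A., He, N. (2023). Stochastic policy gradient methods: Improved sample complexity for Fisher-non-degenerate policies. *ICML*.
- Li, Z., et al. (2025). Knapsack RL. arXiv:2509.25849.
- Mousavi-Hosseini, A., Erdogdu, M. A. (2026). Post-training with policy gradients: Optimality and the base model barrier. arXiv:2603.06957.
- Neyman, J. (1934). On the two different aspects of the representative method. *Journal of the Royal Statistical Society*.
- Nguyen, H. T., et al. (2026). Adaptive rollout allocation for online reinforcement learning with verifiable rewards. arXiv:2602.01601.
- Paczolay, G., et al. (2026). Sample complexity of variance-reduced policy gradient: Weaker assumptions and lower bounds. arXiv:2610.03165.
- Panaganti, K., et al. (2026). Group distributionally robust optimization-driven reinforcement learning for LLM reasoning. arXiv:2601.19280.
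- Pasteris, S., Hicks, C., Mavroudis, V., Herbster, M. (2024). Online convex optimisation: The optimal switching regret for all segmentations simultaneously. *NeurIPS*.
- Rajaraman, N., et al. (2026). Learning to reason with curriculum I. arXiv:2603.18325.
- Shao, Z., et al. (2024). DeepSeekMath. arXiv:2402.03300.
- Shen, Z., Ribeiro, A., Hassani, H., Qian, H., Mi, C. (2019). Hessian aided policy gradient. *ICML*.
- Yu, Q., et al. (2025). DAPO. arXiv:2503.14476.
- Zhao, B., et al. (2021). Adaptive client sampling in federated learning via online learning with bandit feedback. arXiv:2112.14332.
- Zheng, H., et al. (2025). Act only when it pays. arXiv:2506.02177.
- Zong, Y., Wang, Y., Jiang, J. (2026). Cross-epoch adaptive rollout optimization for RL post-training. arXiv:2606.05606.
- Zong, Y., Wang, Y., Hu, X., Jiang, J., Shen, Z.-J. M. (2026). CERO: Where and when to allocate rollouts for RL post-training. arXiv:2610.09679.

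## Appendix A. Proof of Theorem 1

We treat one prompt, omit its index, and sum over prompts at the end.

**Step 1: Spending covers variance.** We have $s_{k+1}-s_k=\gamma(1-Y_ks_k)$. Concavity gives
$$s_{k+1}^{2/3}-s_k^{2/3}\le\tfrac{2\gamma}3\big(s_k^{-1/3}-Y_ks_k^{2/3}\big).$$
Since $s_{K+1}\ge1=s_1$, summing yields $\sum_kY_ks_k^{2/3}\le\sum_ks_k^{-1/3}$. Multiplying by $\mu^{2/3}$ proves (i).

**Step 2: A pathwise bound on one interval.** Number the epochs of an interval $1,\dots,\ell$. Define a restarted state by $A_1=1$ and $A_{k+1}=(1-\gamma Y_k)A_k+\gamma$, using the actual observations. Induction gives
$$1\le A_k\le s_k,\qquad A_k\le1+\gamma(k-1).$$
Telescoping gives
$$\sum_kY_kA_k=\ell-\frac{A_{\ell+1}-1}{\gamma}\le\ell .\tag{3}$$

For $x\ge-1$ we have $(1+x)^{2/3}\ge1+\frac23x-\frac13x^2$. For $x\ge0$ this follows from Taylor's theorem. For $x\in[-1,0]$, the terms of the binomial series of order at least two are nonpositive, and their absolute coefficients sum to $1/3$.

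Apply this with $x=\gamma(1/A_k-Y_k)$, for which $x^2\le\gamma^2(1/A_k+Y_k)$. We obtain
$$A_{k+1}^{2/3}-A_k^{2/3}\ge\tfrac{2\gamma}3\Big[(1-\tfrac\gamma2)A_k^{-1/3}-(1+\tfrac\gamma2)Y_kA_k^{2/3}\Big].$$
The left sides sum to at most $(1+\gamma\ell)^{2/3}-1\le(\gamma\ell)^{2/3}$.

Let $W=\sum_kY_kA_k^{1/3}$. By (3) and Cauchy–Schwarz, $\sum_kY_kA_k^{2/3}\le\sqrt{W\ell}$. Since $(1+\gamma/2)/(1-\gamma/2)\le1+2\gamma$, it follows that
$$\sum_ks_k^{-1/3}\le\sum_kA_k^{-1/3}\le(1+2\gamma)\sqrt{W\ell}+3\gamma^{-1/3}\ell^{2/3}.\tag{4}$$

**Step 3: A partition determined by the history.** Put $R=6\gamma^{-4/3}$ and $R_1=\sqrt{R^2+1}\le R+\frac12$. For a block of length $\ell$, let $m$ be $\mu^{-1/3}$ times its total informativeness. Moving forward in time, close a block as soon as $m\ge R^2\ell^{1/3}$, or when epoch $K$ is reached. Each epoch adds at most one to $m$, so every block $j$ satisfies
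$$m_j\le R_1^2\,\ell_j^{1/3}.$$

Restart $A$ in each block, and let $H=\sum_j\ell_j^{2/3}$. Both $A_k$ and the index of the block containing $k$ are $\mathcal F_{k-1}$-measurable. Since $A_k\le s_k$ and $Y_k^2\le Y_k$,
$$\mathbb E[Y_kA_k^{1/3}\mid\mathcal F_{k-1}]\le\mu^{-1/3}q_k,\qquad \mathbb E[Y_k^2A_k^{2/3}\mid\mathcal F_{k-1}]\le\mu^{-1/3}q_kA_k^{1/3}.$$

Let $Z_j$ be the sum over block $j$ of $Y_kA_k^{1/3}$ minus its conditional mean. Then $W_j\le m_j+Z_j$. Within the block, $A_k\le\ell_j$. Orthogonality of martingale differences therefore gives
$$\mathbb E\sum_jZ_j^2\le\mathbb E\sum_jm_j\ell_j^{1/3}\le R_1^2\,\mathbb EH .$$
By Cauchy–Schwarz, $\mathbb E\sum_j|Z_j|\ell_j^{1/3}\le R_1\mathbb EH$. The arithmetic–geometric mean inequality gives
$$\sqrt{W_j\ell_j}\le\frac{R_1\ell_j^{2/3}}2+\frac{W_j\ell_j^{1/3}}{2R_1}\le R_1\ell_j^{2/3}+\frac{|Z_j|\ell_j^{1/3}}{2R_1}.$$
Hence $\mathbb E\sum_j\sqrt{W_j\ell_j}\le(R+1)\mathbb EH$. Summing (4) over the blocks and using $1+2\gamma+3\gamma^{-1/3}\le\gamma R$, we get
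$$\mathbb E\sum_{k=1}^Ks_k^{-1/3}\le(1+3\gamma)R\,\mathbb EH.\tag{5}$$

**Step 4: Comparison with a partition chosen in hindsight.** Fix a sample path and any partition $\mathcal P$. Call a block *ordinary* if it is not the last block and lies inside one interval of $\mathcal P$.

An ordinary block satisfies $R\ell_j^{2/3}\le\sqrt{m_j\ell_j}$. By Cauchy–Schwarz, the ordinary blocks inside $J$ contribute at most $\sqrt{\mu^{-1/3}q(J)|J|}$ to $RH$.

For every other block $I$, use $|I|^{2/3}\le\sum_J|I\cap J|^{2/3}$. If such a block meets $J$, it contains the first or the last epoch of $J$. So at most two of them meet $J$, and
$$RH\le\sum_{J\in\mathcal P}\Big[\sqrt{\mu^{-1/3}q(J)|J|}+2R|J|^{2/3}\Big].$$
Minimizing over $\mathcal P$ gives $\mu^{-1/3}RH\le\Phi_{2R}(q)$ on every path. Together with (5), this proves (ii). The risk bound follows from (1). ∎

**Proof of Corollary 1.** If $\delta=0$, use a single interval. Otherwise put $\lambda=(\delta\sqrt\mu)^{1/4}$.

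For each prompt, extend an interval as long as the variation of $\sqrt q$ inside it is at most $\lambda$. If the total variation is $T_i$, this produces $n_i\le1+T_i/\lambda$ intervals. They satisfy
$$\sqrt{|J|q(J)}\le\sum_{k\in J}\sqrt{q_k}+\lambda|J|,\qquad\sum_J|J|^{2/3}\le n_i^{1/3}K^{2/3}.$$
Jensen's inequality now gives
$$\sum_i\mathbb E\Phi_\kappa(q_i)\le\frac{MK}{\sqrt\mu}\Big[\sigma+\lambda+\kappa(\sqrt\mu/K)^{1/3}+\kappa(\delta\sqrt\mu/\lambda)^{1/3}\Big].$$
The last term in the bracket equals $\kappa\lambda$, which proves the bound.

For pairs, write $p=\sin^2\varphi$ with $\varphi\in[0,\pi/2]$. Then $\sqrt q=\sin(2\varphi)/\sqrt2$ is $\sqrt2$-Lipschitz in $\varphi$. By data processing and Jensen's inequality, the KL divergence between two policies on this prompt is at least $-2\log\cos(\varphi-\varphi')\ge(\varphi-\varphi')^2$. Averaging and applying Cauchy–Schwarz finishes the proof. ∎

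## Appendix B. Proof of Theorem 2

**Step 1: The upper bound.** Holding entries for up to two epochs at most doubles the length and the total informativeness of each interval. The final run of zeros adds at most $K^{2/3}\mu^{-1/3}\le\Phi(q_i)$. So every paced version $q_i'$ satisfies $\Phi(q_i')\le3\Phi(q_i)$. Theorem 1 with $\gamma=1$ gives
$$R_\mu\le8\sum_i\Phi_{12}(q_i')\le288\sum_i\Phi(q_i).$$

**Step 2: Blocks and their tails.** Partition each $q_i$ from left to right. Close a block at the first length $\ell$ for which its sum is at least $t=(\mu\ell)^{1/3}$, and call it *complete*. At most one incomplete block remains.

Since $t\ge1$, every block has sum at most $2t$. It therefore contributes at most $3\ell^{2/3}\mu^{-1/3}$ to the sum defining $\Phi$. Hence
$$\sum_i\Phi(q_i)\le3\mu^{-1/3}\Big(\sum_{\text{complete}}\ell^{2/3}+MK^{2/3}\Big).$$
It remains to prove
$$\mathsf{OPT}(q)\ge\frac1{64\,\mu^{1/3}}\sum_{\text{complete}}\ell^{2/3}.\tag{6}$$

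Fix a complete block. Let $S(x)$ be the sum of its first $x$ entries, and put $D=4t/\ell$. As in Riesz's rising sun lemma, choose $x_0\in\{0,\dots,\ell\}$ to maximize $S(x)-Dx$.

Since $S(\ell)\le2t<D\ell$, we have $x_0<\ell$. If $x_0>0$, then
$$4t\,x_0/\ell\le S(x_0)<t\,(x_0/\ell)^{1/3}.$$
This forces $(x_0/\ell)^{1/3}<1/2$, and so $S(x_0)<t/2$.

Call the entries after $x_0$ the *tail*. The tail has sum at least $t/2$. By the choice of $x_0$, its first $x$ entries have sum at most $Dx$, for every $x$.

**Step 3: A random environment.** For each tail, independently draw a speed $\omega$ uniformly from $[1/2,1]$ and a uniform sign $\xi$. In the $x$-th epoch of the tail, use its entry number $\lceil\omega x\rceil$, until the entries are exhausted. Each entry is then held for one or two epochs. Hold all entries outside tails for one epoch.

Choose the pass rate $p\le1/2$ for which $2p(1-p)$ equals the current entry. Set $g=\xi X$ on a tail and $g=0$ elsewhere. This is the statistic (2) at $w=0$ for a two-response policy whose log-odds have slope $2\xi$ or $0$ in $w$. Every realization belongs to $\mathcal E(q)$.

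We have $\Pr(\lceil\omega x\rceil=j)\le2/x$, and only $j\le x$ is possible. So the informativeness at offset $x$, counted as zero if the tail has ended, has mean at most $(2/x)Dx=2D$. A pair contains a success with probability at most $2p\le2q$. Consequently, a pair drawn at any fixed offset lies in the tail and contains a success with probability at most $4D$.

**Step 4: Each tail is expensive or unseen.** Generate the rewards by comparing pass rates with independent uniform variables, indexed by prompt, epoch and draw. Fix a tail of prompt $i$. Condition on all randomness except its speed and the uniforms of prompt $i$ from the start of the tail onward.

Consider a reference run in which prompt $i$ returns only failures from that epoch onward. This run does not depend on the remaining randomness. Its first $n=\lfloor1/(8D)\rfloor$ pairs for that prompt from that epoch onward, or all of them if there are fewer, occur at fixed positions.

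By Step 3, with probability at least $1/2$ none of these positions both lies in the tail and contains a success in the true environment. On this event, the true run agrees with the reference run until the tail ends or an $(n+1)$-st pair is drawn in it. Thus, with probability at least $1/2$, one of the following holds:

- The scheduler draws more than $1/(8D)=\ell^{2/3}\mu^{-1/3}/32$ pairs in the tail.
- The scheduler sees no success in the tail.

**Step 5: Adding the contributions.** A sign affects the observations only through a mixed pair in its tail. Given the speeds, the scheduler's randomness and all observations, the signs of tails with no observed success remain independent and uniform.

Each such sign enters $\sum_{i,k}\nabla_{i,k}$ with a coefficient of at least $t/2$. It therefore adds at least $t^2/4$ to the conditional variance of the target. For any estimator, it adds at least $t^2/(4\mu)=\ell^{2/3}\mu^{-1/3}/4$ to the risk.

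Pair counts and these variances add over tails. By Step 4, each tail contributes at least $\ell^{2/3}\mu^{-1/3}/64$ to the risk averaged over our random environment. This proves (6). ∎

**Sharpness of the exponent in Corollary 1.** Fix $\mu$ and a small rational $f>0$. Take periods of length $\ell$, with $f\ell$ an integer and $\ell$ dividing $K$. Let $q=\lambda^2$ on the last $f\ell$ entries of each period and $q=0$ elsewhere, where $f\ell\lambda^2=(\mu\ell)^{1/3}$. For large $\ell$ we have $\lambda^2\le1/2$, and the complete blocks are exactly the periods. Then (6) gives
$$\mathsf{OPT}(q)\ge \frac{MK\sqrt f\,\lambda}{64\sqrt\mu}.$$
Every paced version has $\sigma\le f\lambda$ and $\delta=\lambda/\ell$, so $(\delta\sqrt\mu)^{1/4}=f^{3/8}\lambda$. For any fixed constant in front of $\sigma$, a small enough $f$ makes that term less than half of the lower bound. Letting $K\to\infty$ and then $\ell\to\infty$ shows that a term of order $(\delta\sqrt\mu)^{1/4}$ is necessary.

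**Proof of Proposition 1.** Call a prompt–epoch combination a *cell*, and call it *active* if its pass rate is $1/2$. Put $b=\lceil\sqrt{\mu/\alpha}\rceil$ and $n=\lfloor\alpha MK/b\rfloor\ge1$. Form $n$ disjoint classes of $b$ active cells. Give each class an independent uniform sign $\xi$, with $g=\xi X$ on the class. Set $g=0$ on the other cells.

Let $N$ be the expected number of pairs. While at most $M/2$ prompts have been visited in an epoch, a newly visited prompt is active with conditional probability at most $2\alpha$. In an epoch with more than $M/2$ visits, the number of active prompts is at most $2\alpha$ times the number of visits. So the expected number of active cells visited is at most $4\alpha N$.

Each unvisited class adds $b^2/4$ to the conditional variance of the target. If $N<n/(8\alpha)$, then at least $n/2$ classes are unvisited in expectation, and the risk is at least $b^2n/(8\mu)\ge n/(8\alpha)$. Otherwise the cost alone is at least $n/(8\alpha)$. Finally,
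$$\frac n{8\alpha}\ge\frac{MK}{16b}\ge\frac{MK}{32}\sqrt{\alpha/\mu}.\qquad∎$$

## Appendix C. Proof of Theorem 3

**Step 1: Spending.** A prompt whose responses are all correct or all wrong has informativeness zero at every $w$. For any other prompt, $\nabla\log p_i$ and $\nabla\log(1-p_i)$ are conditional means of scores. So $\log\sqrt{p_i(1-p_i)}$ is $1$-Lipschitz.

Split the epochs into at most $\lceil1/\varepsilon\rceil\le2/\varepsilon$ intervals, each of length at most $\varepsilon K+1$. The iterates and sampling points of one interval $J$ lie on a path of length at most $\eta(\varepsilon K+1)\le2$. Hence
$$\sqrt{|J|\,q_i(J)}\le e^2\sum_{k\in J}\sqrt{2p_i(w_k)(1-p_i(w_k))}.$$
Since $MK/\sqrt\mu=\Theta$, Theorem 1(ii) gives
$$\mathbb EC\le4e^2\sigma\Theta+48\,(2M/\varepsilon)^{1/3}\Theta^{2/3}.$$
Substitute $\Theta^2=\rho B/\varepsilon^3$. For a large enough universal $c$, each term is at most $B/8$ when
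$$B\ge c\big(\rho\sigma^2\varepsilon^{-3}+\sqrt{\rho M}\,\varepsilon^{-2}\big).$$
This is the stated condition in both cases. Thus $\mathbb EC\le B/4$.

**Step 2: The momentum recursion.** Let $e_k=m_k-\nabla F(w_k)$, so $\|e_0\|\le1$. Let $\xi_k$ be the new term in $m_k$ minus its conditional mean. We claim that
$$e_k=(1-\beta)e_{k-1}+\xi_k+b_k,\qquad\|b_k\|\le\beta\varepsilon .\tag{7}$$

In case (a), $b_k=(1-\beta)(\nabla F(w_{k-1})-\nabla F(w_k))$, whose norm is at most $L\eta=\beta\varepsilon$.

In case (b), the identity $\sum_y\nabla^2\pi(y)=0$ shows that $\widehat H$ is unbiased for $\nabla^2p_i$ at the sampling point. Therefore
$$\mathbb E[\zeta_{i,k}\mid\mathcal F_{k-1}]=\int_0^1\frac{d}{du}\Big[(1-\beta+\beta u)\nabla p_i(w_{k-1}+ud_k)\Big]du=\nabla p_i(w_k)-(1-\beta)\nabla p_i(w_{k-1}).$$
This gives (7) with $b_k=0$.

**Step 3: The momentum error.** In both cases $\|\zeta\|\le2\beta X$. In case (b) this uses $\|\widehat Hd_k\|\le L\eta X=\beta X$. By Theorem 1(i),
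$$\sum_k\mathbb E\|\xi_k\|^2\le\frac{4\beta^2}{M^2}\,\mathbb EV\le\frac{4\beta^2K^2}{\Theta^2}\,\mathbb EC.$$
Let $N_k=\sum_{j\le k}(1-\beta)^{k-j}\xi_j$. Orthogonality and $\beta K=\rho/\varepsilon$ give
$$\frac1K\sum_k\mathbb E\|N_k\|^2\le\frac1{\beta K}\sum_k\mathbb E\|\xi_k\|^2\le\frac{4\varepsilon^2\,\mathbb EC}{B}\le\varepsilon^2.$$

Now unroll (7). The initial error contributes at most $1/(\beta K)\le\varepsilon$ on average, and the terms $b_k$ contribute at most $\varepsilon$. Hence
$$\frac1K\sum_k\mathbb E\|e_k\|\le3\varepsilon .$$

**Step 4: Combining the bounds.** If $m_k\ne0$, then $\langle\nabla F(w_k),m_k/\|m_k\|\rangle\ge\|\nabla F(w_k)\|-2\|e_k\|$. Smoothness gives
$$F(w_{k+1})\ge F(w_k)+\eta\|\nabla F(w_k)\|-2\eta\|e_k\|-\tfrac12L\eta^2.$$
This also holds when $m_k=0$, since then $\|e_k\|=\|\nabla F(w_k)\|$. Summing over $k$ and using $0\le F\le1$,
$$\mathbb E\|\nabla F(\widehat w)\|\le\frac1{\eta K}+6\varepsilon+\frac{L\eta}2\le8\varepsilon .\qquad∎$$
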